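# Minimax Regret and Communication for Multi-Agent Bandit Meta-Learning on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner facing a sequence of tasks can save exploration if only a few arms are ever worth playing. Finding those arms is expensive, and a network of learners could share the expense. We ask how much of it can be shared, and at what cost in communication, when every agent has its own adversarial losses. There are $N$ agents on a graph, $K$ arms and $T$ rounds. The comparator gives each agent at most $s$ constant segments and uses at most $r$ arms in the whole network. Let $k=\min\{r,s\}$, and let $V_i(W)$ be the number of agents within distance $W$ of agent $i$. For $r\ge2$, $s\ge3$ and $rs\le T$, we show that the minimax regret per agent against an oblivious adversary is, up to logarithmic factors,
$$\sqrt{rsT}+\frac1N\sum_{i=1}^N\min\Big\{T,\ \sqrt{kKT},\ \min_{W\ge0}\Big(kW+\sqrt{rKT/V_i(W)}\Big)\Big\}$$
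on every connected graph. Our protocol attains this rate while sending $\tilde O(r)$ bits over each edge of a forest *during the entire game*. This is also optimal: with link budgets that total fewer than order $Nr/\log(NT)$ bits, no protocol improves on isolated agents by more than logarithmic factors.

## 1 Introduction

In bandit meta-learning, a learner meets several bandit tasks whose best arms come from a small unknown set (Azizi et al., 2022; Khodak et al., 2023). A recommender with a large catalog and a few recurring favorites is a typical example. When task boundaries are hidden, this is the bandit form of learning with long-term memory (Bousquet and Warmuth, 2002; Zheng et al., 2019). A learner that knew the $r$ useful arms would have regret about $\sqrt{rsT}$ over $s$ tasks. One that must find them also pays a cold-start cost that grows with $K$.

For convex tasks with full information, Lin, Dedeoglu and Zhang (2020) showed how a network can share the cold start. Their idea is to nest two online problems. A task-level learner runs locally from a meta-model, and a network-level learner improves the meta-model by talking to neighbors. The benefit of collaboration is then decided at the network level. Their tasks are drawn from a common distribution, and their agents exchange parameter vectors after every task.

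We carry their goal of sharing the cold start to a setting with bandit feedback, no task distribution, and different adversarial losses at every agent. Two questions arise. *1) On a given graph, how much of the cold-start cost can collaboration remove? 2) How many bits does it take?*

We answer both up to logarithmic factors. For the first, each agent balances the number of peers within distance $W$ against the time $W$ that their news takes to arrive. For the second, there is a threshold at about $r$ bits per agent. Below it collaboration is essentially useless. A polylogarithmic factor above it, collaboration is as useful as with unlimited messages.

The main difficulty is to decide *which discoveries to report*. In the whole network, a useful arm may be noticed only a few times, among many arms that were good for one agent on one occasion. Reporting all discoveries overloads the links, and reporting a random sample misses the useful one. Discoveries must therefore be verified locally before they travel, even though an arm's past says nothing about its future.

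Our contributions are as follows.

- We give a two-level reduction from adversarial bandit meta-learning to a distributed search problem. It suffices for the search to recover a $1/\tilde O(r)$ fraction of the regret of a given baseline.
- We solve the search problem with polylogarithmically many bits per link. Candidate arms climb a hierarchy of growing groups of agents (Theorem 1).
- We obtain a protocol, MABML, with the regret stated in the abstract and $\tilde O(r)$ bits per link (Theorems 2 and 3).
- We prove matching lower bounds on every connected graph, for both regret and communication (Theorems 4 and 5).

Section 2 reviews related work, and Section 3 gives the model and the reduction. Section 4 treats the network level, and Section 5 assembles MABML. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

*Bandit meta-learning.* Khodak et al. (2023) extend the regret-upper-bound method of Khodak, Balcan and Talwalkar (2019) to adversarial bandits. For one learner whose comparator uses $r$ arms, Azizi et al. (2022) obtain regret $\tilde O(r^{3/2}\sqrt{sT}+T(r^4K/s)^{1/3})$ for stochastic tasks or known task boundaries. They get a better rate when the best arms are identifiable. Zheng et al. (2019) obtain a $T^{2/3}$ rate for sparse losses. Context-lumpable bandits (Lee et al., 2023; Lu and Zhang, 2026) have many users with a few preference types, but the rewards are stochastic and one learner sees everything.

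*Collaborative bandits.* Awerbuch and Kleinberg (2008) study users whose costs are consistent with one another. Cesa-Bianchi et al. (2016) and Bar-On and Mansour (2019) study agents on a graph that face one common loss sequence and communicate in every round. Very low communication is known to suffice for stochastic rewards (Wang et al., 2020).

The protocols closest in form to ours are those of Chawla et al. (2020, 2023), whose agents also recommend arms to one another. There are three differences. 1) Their rewards are stationary, while ours are adversarial and the comparator switches. 2) Their agents benefit from peers that face the same bandit, while ours need have nothing in common except the comparator's $r$ arms. 3) We determine the minimax dependence on the graph and on the number of bits.

*Techniques.* Our layers follow online greedy selection and online boosting (Streeter and Golovin, 2008; Beygelzimer et al., 2015). Azizi et al. first applied the former to bandit meta-learning. Our task-level update is Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), run against a baseline as in Sani, Neu and Lazaric (2014), on dyadic intervals as in Daniely, Gonen and Shalev-Shwartz (2015).

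Testing random arms against a baseline, and exploiting obliviousness to do so, appears in memory-bounded learning (Peng and Zhang, 2023; Peng and Rubinstein, 2023). Xing et al. (2026, Appendix D) report $\tilde O(\sqrt{KT})$ bandit regret with polylogarithmic memory. Zhang (2026) uses subroutines that compete with a main learner to obtain switching regret. We also borrow the deferred-decision argument of Karger, Klein and Tarjan (1995), the geometric ranks of Flajolet and Martin (1985), and the greedy choice of centers of Mettu and Plaxton (2003).

## 3 Multi-Agent Bandit Meta-Learning

### 3.1 Problem Formulation

The agents $1,\dots,N$ are the vertices of a connected undirected graph. Before play, an adversary fixes loss vectors $f_{t,i}\in[0,1]^K$. In round $t$, agent $i$ pulls an arm $a_{t,i}$ and observes only $f_{t,i}(a_{t,i})$. It may then send messages to its neighbors, so information moves one edge per round.

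A comparator $(a^*_{t,i})$ is *admissible* if:

- for each $i$, the sequence $a^*_{1,i},\dots,a^*_{T,i}$ has at most $s$ constant segments, which we view as tasks;
- it uses at most $r$ distinct arms over all agents and rounds.

Task boundaries are not announced. The **agent-averaged regret** of a protocol is
$$\mathbf R=\sup_{f}\ \max_{a^*\text{ admissible}}\ \frac1N\,\mathbb E\sum_{i=1}^N\sum_{t=1}^T\big(f_{t,i}(a_{t,i})-f_{t,i}(a^*_{t,i})\big).$$

The agents know the graph and $T,K,r,s$. We assume $K\ge2$, $r\le K$ and $rs\le T$. Each agent's comparator uses at most $k=\min\{r,s\}$ arms. With $V_i(W)$ counting $i$ itself, define
$$\rho_i=\min_{W\in\{0,1,\dots\}}\Big(kW+\sqrt{rKT/V_i(W)}\Big),\qquad \rho_{\rm solo}=\min\{T,\sqrt{kKT}\},$$
$$\Phi=\sqrt{rsT}+\frac1N\sum_{i=1}^N\min\{\rho_i,\rho_{\rm solo}\}.$$
Throughout, we use
$$\Lambda=\lceil40\ln(2NKT)\rceil\ge56,\qquad Q=8\Lambda^2,\qquad Z=32\Lambda^4.$$
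The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ hides powers of $\Lambda$.

### 3.2 Two-Level Nested Structure

We first consider a *team*: $n\le N$ agents that lie on a subtree of the graph, at pairwise tree distance at most $D$. Other vertices of the tree may relay messages. Put $\sigma=s+K/n$. We may assume $\sigma\le T$, since otherwise our bound for the team is trivial. Let $\tau$ be the largest power of two with $\tau\le T/\sigma$. Fix the losses and an admissible comparator.

In each round, each agent builds distributions $\pi^0_{t,i},\dots,\pi^L_{t,i}$ over arms, where $\pi^0$ always plays arm 1. *Layer* $l$ improves the *baseline* $\pi^{l-1}$ into $\pi^l$. Write
$$R_l=\mathbb E\sum_{i\in\text{team}}\sum_{t=1}^T\big(\langle\pi^l_{t,i},f_{t,i}\rangle-f_{t,i}(a^*_{t,i})\big).$$

Until Section 5 we fix one layer $l$, which has a parameter $h\ge1$. The *advantage* of arm $a$ over the baseline is
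$$d_{t,i}(a)=\langle\pi^{l-1}_{t,i},f_{t,i}\rangle-f_{t,i}(a).$$
Its advantage on an interval is the sum of these terms over the interval.

A *scale* is a power of two $m\in[h,\tau]$. There are at most $\Lambda$ scales, and they run in parallel. At scale $m$, time is cut into consecutive *blocks* of $m$ rounds, the last possibly shorter. A *cell* is an agent together with a block.

#### 3.2.1 Task level

Within a cell, the agent runs a few *monitors*, each comparing one arm with the baseline. The agent's single pull in a round serves at most one monitor. Section 5 ensures that all the requested probabilities sum to at most one.

> **Algorithm 1: Monitor for arm $a$ in a cell of scale $m$**
>
> Set $g=h/(3\Lambda)$, $p=4m/g^2$ and $w=\varepsilon:=e^{-\Lambda}$. In each round of the cell:
> 1. One of two mutually exclusive experiments may be selected, each with conditional probability $p$. The first pulls an arm drawn from $\pi^{l-1}_{t,i}$ and sets $\hat d=\text{loss}/p$. The second pulls $a$ and sets $\hat d=-\text{loss}/p$. If neither is selected, $\hat d=0$.
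> 2. Update $w\leftarrow w(1+\hat d/g)$.
> 3. If $w\ge1$, **fire** and stop. If $w<\varepsilon e^{-4\Lambda^2}$, stop without firing.

At most $Z$ monitors of the layer will run at an agent at any time, and each has $w<1$. Using the weights at the start of the round, we can therefore define the distribution
$$\pi^l_{t,i}=\pi^{l-1}_{t,i}+\sum_{\text{running monitors }j}\frac{w_j}{Z}\big(\delta_{a_j}-\pi^{l-1}_{t,i}\big),\tag{1}$$
where $\delta_a$ is the point mass at $a$.

A cell is *good* if the comparator plays a single arm $a$ throughout it, and the advantage of $a$ is at least $h$ on the cell and at least $-\Lambda h$ on every prefix. We then call it an *$a$-cell*. Let $M_m$ be the number of good cells of scale $m$, and let $F_m$ be the number of firings at that scale.

**Lemma 1.** *Conditionally on the past when it starts, each monitor satisfies the following, with sums taken over the rounds in which it runs.*

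*(a) Gain: $\mathbb E\sum_t w\,d_{t,i}(a)\ge g\,(\Pr[\text{it fires}]-\varepsilon)$.*

*(b) Exploration cost: $\mathbb E\sum_t -p\,d_{t,i}(a)\le60\Lambda^3m/h$.*

*(c) Detection: the probability that its cell is an $a$-cell and it does not fire is at most $e^{-\Lambda}$.*

**Lemma 2.** *$R_{l-1}\le3\Lambda h\big(\sum_m\mathbb EM_m+3n\sigma\big)$.*

#### 3.2.2 Network level

By Lemma 2, a poor baseline leaves many good cells. By Lemma 1(a), each firing improves on the baseline. The meta-model is the list of arms to monitor, and the network-level problem is to choose short lists for which $F_m$ is large whenever $M_m$ is. We will only need about $M_m/r$ firings.

## 4 Distributed Network-Level Search

Lin et al. solve their network-level problem by gradient tracking. Our bit budget does not allow even one $K$-dimensional vector to be sent when $r\ll K$. We instead pass individual arms up a hierarchy.

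### 4.1 Distributed Arm Promotion

Fix a scale $m$, and order the team by a depth-first traversal of its tree. We arrange the cells in nested *groups* at levels $1,\dots,\Lambda$.

Level 1 consists of single cells. The next levels merge consecutive groups of the same agent in pairs, until each group holds all the cells of one agent. These levels, including level 1, are *local*. The remaining levels merge groups of consecutive agents in pairs. An unpaired group is copied to the next level. Level $\Lambda$ then has a single group, the *root*.

The first agent of a group is its *head*. The head keeps a *list* of tokens, each of which carries an identifier, an arm and a label. Tokens are never removed from a list. Each non-root group also has an integer *bar*, initially 0.

> **Algorithm 2: Distributed arm promotion at one scale**
>
> 1. **Start of a cell.** The agent draws $Q$ *probes*. Each has an independent uniform arm in $\{1,\dots,K\}$ and an independent uniform *label* in $\{1,\dots,\Lambda\}$. The agent starts one monitor for each probe. For each group containing the cell, it also starts one monitor for each token that it knows to be on that group's list.
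> 2. **End of a cell.** The agent draws an independent *rank* in $\{1,\dots,\Lambda-1\}$, with $\Pr[\text{rank}\ge b]=2^{1-b}$ in this range. Each probe that fired becomes a token on the cell's level-1 list. For each listed token whose monitor fired, the agent reports the rank to the head of the corresponding group.
> 3. **Lists.** A head broadcasts each new token to its group. The token's *score* in this group is the largest rank reported for it there, or 0 if there is no report.
> 4. **Clearing.** In a non-root group of level $j$, a token *clears*, at most once, as soon as its score is at least the bar. If its label is $j$, the bar rises by one. Otherwise the token is *promoted* to the parent's list. Tokens are handled one at a time, in order of identifier.
> 5. **Quotas.** Probes and tokens with label $\Lambda$ are *scouts*. A group promotes at most $Q$ scouts and at most $Q$ other tokens. Further promotions are discarded.

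An identifier consists of the token's birth cell and its probe index. Messages follow the tree. A relay forwards a report only if its rank exceeds all ranks that the relay has already forwarded for that token and group.

### 4.2 Performance Analysis

We begin with the resources used.

**Lemma 3.** *Each cell has at most $32\Lambda^3$ monitors, so at most $Z$ monitors of a layer run at an agent at once. Each scale sends $O(\Lambda^5)$ bits over each tree edge in total.*

The labels resolve a tension. Bars must react to traffic in order to keep lists short. Yet if a useful token could affect its competitors, its own discovery might create the conditions that stop it. The next two lemmas show that bars control all traffic, although scouts never affect them.

**Lemma 4.** *With probability at least $1-\Lambda nTe^{-\Lambda}$, no promotion is discarded.*

**Lemma 5.** *Conditionally on the labels, the good cells and the final bars, the arms of the scout probes are independent and uniform.*

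Let $\beta_C$ be the final bar of a non-root group $C$. Put $q_C=\Lambda2^{\beta_C}$ if $\beta_C\ge1$, and $q_C=0$ otherwise. Roughly, $q_C$ firings suffice to clear $C$. Define
$$Y=\sum_{C\ne\text{root}}q_C,\qquad \kappa=\lceil3D/m\rceil.$$
A bar can be high only if there have already been many firings.

**Lemma 6.** *$\mathbb EY\le4\Lambda^3\,\mathbb EF_m$.*

Order cells by block, breaking ties by agent. Let $\mathcal E$ be the event that all of the following hold:

1. No promotion is discarded.
2. For every $a$, each monitor for $a$ in an $a$-cell fires.
3. Every cell has a scout probe.
4. For every group, arm $a$ and $b\in\{1,\dots,\Lambda\}$, any $\Lambda2^b$ consecutive $a$-cells of the group include one of rank at least $b$.

Let $n_a$ be the number of team members whose comparator uses $a$. The next lemma bounds the number of $a$-cells from which a scout would start too late, however the $a$-cells are spread over agents and time.

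**Lemma 7.** *For any arm $a$ and integer $y\ge1$, the $a$-cells can be divided into early and late cells, by a rule depending only on $y$, the good cells and the final bars, so that:*

*(a) at most $y-1+Y+\Lambda(\kappa+1)n_a$ are late;*

*(b) on $\mathcal E$, if an early $a$-cell has a scout probe with arm $a$, then $F_m\ge y$.*

Together these give the network-level guarantee.

**Theorem 1.** *At every scale of every layer,*
$$\mathbb EM_m\le17r\Lambda^3\,\mathbb EF_m+5K+4\Lambda nk\,(2+3D/h).$$

**Remark 1.** (1) The search cost $5K$ is paid once by the whole team, which is the source of the speedup. (2) It is not multiplied by $r$, because a layer succeeds by finding any one of the useful arms.

## 5 MABML

We now stack layers to obtain the multi-agent bandit meta-learning protocol, MABML. Low layers have poor baselines, so their experiments are costly. They also need less precision, and we give them a larger $h$ and fewer experiments. Set
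$$\Gamma=4896\,r\Lambda^9,\qquad h_*=\sqrt{\Lambda^9\Gamma T/\sigma},\qquad h_l=h_*\Big(1+\frac1{2\Gamma}\Big)^{L-l},\qquad \lambda_l=\frac{2304\,\Lambda^6\tau}{h_l^2},$$
where $L\ge0$ is the least integer for which $h_0\ge T$. Thus $L=O(r\Lambda^{10})$.

> **Algorithm 3: MABML for one team**
>
> Layer $l=1,\dots,L$ runs Algorithm 2 at all its scales, with $h=h_l$. In each round, each agent does the following.
> 1. Compute $\pi^1,\dots,\pi^L$ from (1).
> 2. Allot probability $\lambda_l$ to layer $l$. Out of this, give each experiment of each running monitor its probability $p$, and use the remainder to play $\pi^{l-1}$. With probability $1-\sum_l\lambda_l$, play $\pi^L$.
> 3. If an experiment was selected, update its monitor. **(task-level adaptation)**
> 4. Send and relay the messages of Algorithm 2. **(network-level update)**

Appendix C checks that step 2 is well defined.

### 5.1 Performance Analysis

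**Theorem 2.** *For a team of $n$ agents at pairwise tree distance at most $D$, the expected regret of Algorithm 3, averaged over the team, is*
$$O\Big(\Lambda^{14}\sqrt{rT\,(s+K/n)}+\Lambda^4kD\Big).$$
*Each tree edge carries $O(r\Lambda^{16})$ bits in total.*

On a general graph we form teams as follows.

1. Let $W_i$ attain the minimum in $\rho_i$. Scan the agents in nondecreasing order of $W_i$, and make $i$ a *center* if no earlier center is within distance $2W_i$.
2. Grow a breadth-first forest from the centers. Let $c(i)$ be the root of agent $i$ and $z_i$ its depth.
3. Agent $i$ *participates* if $\max\{\rho_{c(i)},kz_i\}\le\rho_{\rm solo}$. In each tree, the participants are split into teams by depth: $\{0\},[1,2),[2,4),\dots$.
4. Every other agent runs Algorithm 3 alone, with $k$ in place of $r$.

**Theorem 3.** *On every connected graph, this protocol has $\mathbf R=O(\Lambda^{15}\Phi)$. It communicates only along a forest, and on every run each edge carries $O(r\Lambda^{17})$ bits in total.*

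**Remark 2.** (1) Theorem 2 with $n=1$ and $k$ in place of $r$ shows that isolated agents can attain $\tilde O(\sqrt{rsT}+\rho_{\rm solo})$. Collaboration replaces $\rho_{\rm solo}$ by the average of $\min\{\rho_i,\rho_{\rm solo}\}$. (2) The number of bits per link depends only logarithmically on $T$, $K$ and $N$, and its bound does not depend on $s$. (3) No shared randomness is needed.

## 6 Lower Bounds

Both lower bounds allow shared randomness. The first also allows messages of unlimited size.

**Theorem 4.** *Let $r\ge2$ and $s\ge3$. On every connected graph, every protocol has $\mathbf R=\Omega(\Phi/\log(2T))$.*

**Theorem 5.** *Let $r\ge4$ and $K\ge32$. Suppose that each edge $e$ has a fixed budget of $B_e$ bits for the whole game, and that*
$$\sum_eB_e\le\frac{Nr}{16\log_2(2NT+1)}.$$
*Then every protocol has $\mathbf R=\Omega(\sqrt{rsT}+\rho_{\rm solo})$.*

**Remark 3.** For constant $r\ge2$ and $s\ge3$, and $K\le T$, Theorems 3 and 4 give these minimax rates up to logarithmic factors.

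| Network | Regret per agent | When $K=T\le N$ |
|---|---|---|
| No communication | $\sqrt{KT}$ | $T$ |
| Ring | $\sqrt T+\sqrt{KT/N}+(KT)^{1/3}$ | $T^{2/3}$ |
| Square torus | $\sqrt T+\sqrt{KT/N}$ | $T^{1/2}$ |
| Complete graph | $\sqrt T+\sqrt{KT/N}$ | $T^{1/2}$ |

In this regime a two-dimensional torus is as good as a complete graph. On a ring, the cold-start cost stops improving at about $(KT)^{1/3}$ agents.

## 7 Conclusion

We determined the minimax regret of multi-agent adversarial bandit meta-learning on every connected graph, and the communication needed to attain it, up to logarithmic factors. The nested structure reduces collaboration to a search for individual arms, which needs very few bits.

Our logarithmic factors are large, so the protocol establishes rates and is not meant as a practical method. The guarantees concern oblivious losses and regret averaged over agents. The upper bound also covers $r=1$, $s\le2$ and announced task boundaries, but we have not shown that its graph term is tight in those cases.

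# Appendix

## A Task-Level Analysis

### A.1 Proof of Lemma 1

Number the monitor's rounds from 1. Let $w_t$ be its weight after $t$ rounds, let $d_t$ be the advantage of $a$ in round $t$, and let $x_t=\hat d_t/g$. The baseline is determined by the past, and $g\le m$. Hence, with $\mathbb E_t$ conditioning on the past,
$$|x_t|\le\frac1{pg}=\frac g{4m}\le\frac14,\qquad \mathbb E_tx_t=\frac{d_t}g,\qquad \mathbb E_tx_t^2\le\frac2{pg^2}=\frac1{2m}.$$
The monitor stops at a bounded stopping time. Let $w_{\rm end}>0$ be its final weight.

(a) Since $\mathbb E_t(w_t-w_{t-1})=w_{t-1}d_t/g$, we have $\mathbb E\sum_tw_{t-1}d_t=g(\mathbb Ew_{\rm end}-\varepsilon)$. A monitor that fires has $w_{\rm end}\ge1$.

(b) We always have $w_{\rm end}\ge\frac34\varepsilon e^{-4\Lambda^2}$. Using $-x\le-\ln(1+x)$,
$$\mathbb E\sum_t-pd_t=pg\,\mathbb E\sum_t-x_t\le pg\,\mathbb E\ln\frac{\varepsilon}{w_{\rm end}}\le\frac{4m}g\cdot5\Lambda^2=\frac{60\Lambda^3m}h.$$

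(c) Let $A_t=d_1+\dots+d_t$. For $|x|\le1/4$ we have $1/(1+x)\le1-x+2x^2$, so
$$\mathbb E_t\frac1{1+x_t}\le e^{-d_t/g+1/m}.$$
Thus $(\varepsilon/w_t)e^{A_t/g-t/m}$, stopped with the monitor, is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\ln(w_t/\varepsilon)\ge A_t/g-1-\Lambda$$
in every round in which the monitor runs.

In an $a$-cell, the right side is always at least $-3\Lambda^2-1-\Lambda>-4\Lambda^2$, so the monitor does not stop early without firing. At the end of the cell the right side is at least $2\Lambda-1\ge\Lambda$. The monitor has therefore fired by then. ∎

### A.2 Proof of Lemma 2

Cut each agent's timeline at the comparator's switches and at the multiples of $\tau$. This gives at most $s+T/\tau\le3\sigma$ pieces per agent. All advantages below are those of the comparator's arm.

Scan a piece from left to right, and close a *part* whenever the advantage accumulated since the previous part reaches $2\Lambda h$. Each part has advantage at most $2\Lambda h+1\le3\Lambda h$, and so does the final remainder. Hence the total advantage of the comparator is at most
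$$3\Lambda h\,(\#\text{parts}+3n\sigma).$$

It remains to find a good cell in every part. A part is a disjoint union of at most $2\Lambda$ aligned dyadic intervals, so one of them has advantage at least $h$. Within it, take an inclusion-minimal aligned dyadic interval $I$ with advantage at least $h$. Its length $m$ lies in $[h,\tau]$.

A proper suffix of $I$ is a union of at most $\log_2m$ proper dyadic subintervals, each with advantage below $h$. Every nonempty prefix therefore has advantage at least $h-h\log_2m\ge-\Lambda h$. So $I$ gives a good cell. Distinct parts give distinct cells, and taking expectations finishes the proof. ∎

## B Network-Level Analysis

### B.1 Proof of Lemma 3

A group above level 1 has at most two children, so its list has at most $4Q$ tokens. A cell therefore has at most $Q+4Q(\Lambda-1)\le32\Lambda^3$ monitors.

Local levels need no messages. Charge a promotion to the receiving group. Every message of a group then travels within the subtree spanned by the group's agents.

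The team members below a given tree edge are consecutive in depth-first order. A group uses that edge only if it has members both inside and outside this range. At most two groups per level do so.

For each token of such a group, the edge carries at most one promotion, one broadcast and $\Lambda$ reports. A message names a layer, scale, group, token and rank, which takes $O(\Lambda)$ bits. The total is
$$\Lambda\cdot2\cdot4Q\cdot(\Lambda+2)\cdot O(\Lambda)=O(\Lambda^5).\qquad∎$$

### B.2 Proof of Lemma 4

Process simultaneous events in a fixed order, and stop when some group completes its $Q$-th clearing. No promotion has been discarded up to that point.

Consider the record consisting of the evolution of the lower layers and, at the present scale, the probes' arms, the ranks, the selected experiments and their observations, and the outcome of each clearing. The record does not include the labels. Until we stop, a label affects the transition probabilities of this record only through the test in step 4 of Algorithm 2. Given the record, the labels are therefore independent, and each is uniform on the values consistent with its past tests.

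A token about to clear at level $j$ has been promoted from levels $1,\dots,j-1$. Its label is thus uniform on $\{j,\dots,\Lambda\}$, and it raises the bar with conditional probability at least $1/\Lambda$.

Scores are at most $\Lambda-1$, so a bar rises at most $\Lambda$ times. The probability that a given group is the first to complete $Q$ clearings is therefore at most
$$\Pr[\mathrm{Bin}(8\Lambda^2,1/\Lambda)\le\Lambda]\le e^{-\Lambda},$$
by a Chernoff bound. There are at most $\Lambda nT$ groups. ∎

### B.3 Proof of Lemma 5

Realize the choice of experiment at $(t,i)$ by a uniform variable $U_{t,i}\in[0,1]$, assigning disjoint subintervals to the experiments. Lay out those of layers $1,\dots,l-1$ first, in order. Next place those of the non-scout monitors of the present layer and scale, and then everything else. Use a second uniform variable to draw from the baseline when needed. The layout does not change the law of the protocol.

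Let $\mathcal G$ be generated by these uniform variables, all random draws of the lower layers, and the labels, ranks and non-scout arms of the present scale. Given $\mathcal G$, the scouts' arms are independent and uniform.

The lower layers use nothing from layer $l$ or above, and the losses are fixed. So the baseline and the good cells are $\mathcal G$-measurable. Scouts raise no bars and have their own quota. They do not delay or suppress messages about other tokens. By induction on time, the non-scout monitors, the non-scout tokens and all bars are also $\mathcal G$-measurable. ∎

### B.4 Proof of Lemma 6

Let $H$ be the sum of $2^{\text{rank}}$ over the cells in which some monitor fires. A cell's rank is drawn after its firings are determined, and $\mathbb E2^{\text{rank}}\le2\Lambda$. Hence $\mathbb EH\le2\Lambda\,\mathbb EF_m$.

If $\beta_C\ge2$, the token that last raised the bar had fired in a cell of $C$ with rank at least $\beta_C-1$. If $\beta_C=1$, some token entered the list of $C$, and it was born from a firing in a cell of $C$. In both cases, $2^{\beta_C}$ is at most twice the contribution of the cells of $C$ to $H$.

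The groups of one level are disjoint, so $Y\le2\Lambda^2H$. ∎

### B.5 Proof of Lemma 7

Say that a token *reaches $C$ by $u$* if, before block $u+1$ begins, it is on the list of $C$ and all agents of $C$ know this. We define a deadline $u_C$ for each group, from the root downward.

For the root, let $v_C$ be the index of the last block and set $q_C=y$. For a group $C$ with parent $C'$, set
$$v_C=\begin{cases}u_{C'}&\text{if the level of }C'\text{ is local},\\ u_{C'}-\kappa&\text{otherwise}.\end{cases}$$
If $q_C=0$, put $u_C=v_C$. Otherwise, let $u_C$ be the largest integer $u$ such that $C$ has at least $q_C$ $a$-cells in the blocks $(u,v_C]$. Put $u_C=-\infty$ if there is no such integer.

An $a$-cell is *late at level $j$* if its block index exceeds the deadline of its level-$j$ group. It is *late* if it is late at level 1, and *early* otherwise.

(a) By maximality of $u_C$, when $q_C\ge1$ the blocks $(u_C,v_C]$ contain at most $q_C-1$ $a$-cells of $C$, plus those in one single block. At the root, at most $y-1+n_a$ cells are therefore late.

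Now count the cells of $C$ that become late when we pass from $C'$ to $C$. If $C'$ is local, then $C$ has at most one cell per block and $v_C=u_{C'}$. At most $q_C$ cells become late.

Otherwise, let $n_a(C)$ be the number of agents of $C$ whose comparator uses $a$. At most $q_C+(\kappa+1)n_a(C)$ cells become late. At such a level, each group $C$ consists of all the cells of its agents, so $\sum_Cn_a(C)=n_a$. Summing over levels proves (a).

(b) Work on $\mathcal E$. We claim that a scout with arm $a$ that reaches a non-root group $C$ by $u_C>-\infty$ also reaches its parent $C'$ by $u_{C'}$.

If $q_C=0$, the bar of $C$ is always 0, and the scout clears on arrival.

If $q_C>0$, then $q_C>1$, so $C$ is not a single cell. The scout is monitored in at least $\Lambda2^{\beta_C}$ consecutive $a$-cells of $C$ in the blocks $(u_C,v_C]$. It fires in all of them, and one has rank at least $\beta_C$. A report of this rank is issued by the end of block $v_C$. The scout clears, at the latest, when that report or an earlier one of at least that rank reaches the head.

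In either case the scout is promoted. If $C'$ is local, this takes no time. Otherwise the report, promotion and broadcast take at most $3D\le\kappa m$ rounds. The claim follows.

A scout probe with arm $a$ in an early $a$-cell fires and reaches its level-1 group by the deadline. By the claim, it reaches the root by the root's deadline. It then fires in at least $y$ cells. ∎

### B.6 Proof of Theorem 1

Write $M=M_m\le nT$ and $F=F_m$. We first bound the failure probabilities of the four conditions in $\mathcal E$.

1. By Lemma 4, the first fails with probability at most $\Lambda nTe^{-\Lambda}$.
2. By Lemmas 1(c) and 3, the second fails with probability at most $32\Lambda^3nTe^{-\Lambda}$.
3. The third fails with probability at most $nT(1-1/\Lambda)^Q\le nTe^{-\Lambda}$.
4. The good cells depend only on the lower layers, so they are independent of the present ranks. For $b<\Lambda$, a given run of $\Lambda2^b$ cells fails with probability at most $e^{-2\Lambda}$. For $b=\Lambda$ no such run exists. There are at most $\Lambda^2nT$ runs.

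Thus $\Pr[\mathcal E^c]\le35\Lambda^3nTe^{-\Lambda}\le1/(3nT)$.

Let $\mathcal B$ be the event
$$M>4\big(rY+\Lambda(\kappa+1)nk+K\big).$$
On $\mathcal B$, apply Lemma 7 with $y=\lceil M/(4r)\rceil$ to each comparator arm. There are at most $r$ such arms, and $\sum_an_a\le nk$. So at most $M/2$ good cells are late, and more than $2K$ are early.

Let $\mathcal S$ be the event that $\mathcal B$ holds and some early $a$-cell, for some $a$, has a scout probe with arm $a$. The event $\mathcal B$, the early cells and condition 3 are determined by the variables conditioned on in Lemma 5. When $\mathcal B$ and condition 3 hold, $\mathcal S$ has conditional probability at least $1-(1-1/K)^{2K}\ge1/2$.

On $\mathcal S\cap\mathcal E$, Lemma 7(b) gives $M\le4rF$. Consequently,
$$\tfrac12\mathbb E[M\mathbf 1_{\mathcal B}]-\tfrac12nT\Pr[\mathcal E^c]\le\mathbb E[M\mathbf 1_{\mathcal S}]\le4r\,\mathbb EF+nT\Pr[\mathcal E^c],$$
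so $\mathbb E[M\mathbf 1_{\mathcal B}]\le8r\,\mathbb EF+1$. Outside $\mathcal B$, we use its definition and Lemma 6. This gives
$$\mathbb EM\le(8r+16r\Lambda^3)\,\mathbb EF+4\Lambda(\kappa+1)nk+4K+1.$$
Finally, $\kappa+1\le2+3D/h$ because $m\ge h$. ∎

## C Proof of Theorem 2

**The algorithm is well defined.** Every experiment of layer $l$ has $p\le36\Lambda^2\tau/h_l^2$. By Lemma 3 there are at most $2Z$ of them at an agent, so their probabilities sum to at most $\lambda_l$. Summing geometric series gives
$$\sum_{l=1}^L\frac1{h_l}\le\frac{3\Gamma}{h_*},\qquad\sum_{l=1}^L\frac1{h_l^2}\le\frac{3\Gamma}{h_*^2}.$$
Since $h_*^2\ge\Lambda^9\Gamma\tau$ and $h_{l-1}\le2h_l$, we obtain
$$\sum_l\lambda_l\le\frac{6912}{\Lambda^3}\le1,\qquad\sum_l\lambda_lh_{l-1}\le\frac{13824}{\Lambda^3}h_*\le h_*.\tag{2}$$

**One layer.** Let $F=\sum_mF_m$ in layer $l$, and write $h=h_l$. The layer starts at most $ZnT\le1/\varepsilon$ monitors. By (1) and Lemma 1(a),
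$$R_{l-1}-R_l\ge\frac gZ(\mathbb EF-1),\qquad\text{so}\qquad\mathbb EF\le1+\frac{96\Lambda^5}h(R_{l-1}-R_l).$$
Lemma 2 and Theorem 1 give
$$R_{l-1}\le51r\Lambda^4h\,\mathbb EF+15\Lambda^2hK+24\Lambda^3hnk+36\Lambda^3nkD+9\Lambda hn\sigma.$$
Substitute the bound on $\mathbb EF$, and use $r\le K\le n\sigma$, $k\le\sigma$ and $\Lambda\ge56$. We get
$$R_{l-1}\le\Gamma(R_{l-1}-R_l)+\Lambda^5n\sigma h_l+\Lambda^4nkD.$$
Equivalently,
$$R_l\le\Big(1-\frac1\Gamma\Big)R_{l-1}+\frac1\Gamma\big(\Lambda^5n\sigma h_l+\Lambda^4nkD\big).$$

**All layers.** We claim that
$$R_l\le2\Lambda^5n\sigma h_l+\Lambda^4nkD\qquad(0\le l\le L).\tag{3}$$
For $l=0$ this follows from $R_0\le nT\le nh_0$. The induction step follows from the recursion, because
$$2\Big(1-\frac1\Gamma\Big)\Big(1+\frac1{2\Gamma}\Big)+\frac1\Gamma\le2.$$

**The actual pulls.** Given the past, the expected loss at $(t,i)$ is
$$\sum_l\lambda_l\langle\pi^{l-1}_{t,i},f_{t,i}\rangle+\Big(1-\sum_l\lambda_l\Big)\langle\pi^L_{t,i},f_{t,i}\rangle-\sum_{\text{running monitors }j}p_j\,d_{t,i}(a_j),$$
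where each advantage refers to the monitor's own layer.

A scale has at most $2nT/m$ cells. By Lemmas 1(b) and 3, the last term contributes at most $3840\Lambda^7nT/h_l$ in expectation for layer $l$. Summed over layers, this is at most
$$\frac{11520\Lambda^7\Gamma nT}{h_*}=\frac{11520}{\Lambda^2}\,n\sigma h_*\le4n\sigma h_*.$$
By (2) and (3), the team's total regret is therefore at most
$$(4\Lambda^5+4)\,n\sigma h_*+\Lambda^4nkD.$$
Since $h_*\le70\Lambda^9\sqrt{rT/\sigma}$, the regret bound follows. By Lemma 3, each edge carries $L\cdot\Lambda\cdot O(\Lambda^5)=O(r\Lambda^{16})$ bits. ∎

## D Proof of Theorem 3

Every agent $i$ has a center within distance $2W_i$, so $kz_i\le2\rho_i$. The ball of radius $W_i+z_i$ around $c(i)$ contains the ball of radius $W_i$ around $i$. Hence
$$\rho_{c(i)}\le\rho_i+kz_i\le3\rho_i.\tag{4}$$

A nonparticipant therefore has $\rho_{\rm solo}<3\rho_i$. By Theorem 2 and the trivial bound $T$, its regret is
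$$O\big(\Lambda^{14}(\sqrt{rsT}+\rho_{\rm solo})\big)=O\big(\Lambda^{14}(\sqrt{rsT}+\min\{\rho_i,\rho_{\rm solo}\})\big).$$

Now consider a center $c$ whose tree has $n\ge1$ participants, so that $\rho_c\le\rho_{\rm solo}$. Any two centers $c,c'$ are more than $2\max\{W_c,W_{c'}\}$ apart. Thus the ball of radius $W_c$ around $c$ lies in the tree of $c$. All its members participate, since $kW_c\le\rho_c$. It follows that $n\ge V_c(W_c)$ and $\sqrt{rKT/n}\le\rho_c$.

The tree has at most $\Lambda$ teams, and the team of agent $i$ has $D\le4z_i$. If the team sizes are $n_j$, the Cauchy–Schwarz inequality gives
$$\sum_jn_j\sqrt{rT(s+K/n_j)}\le n\sqrt{rsT}+\sqrt{\Lambda rKTn}\le n\big(\sqrt{rsT}+\sqrt\Lambda\,\rho_c\big).$$
By Theorem 2, the total regret of these participants is
$$O(\Lambda^{15})\sum_i\big(\sqrt{rsT}+\rho_c+kz_i\big).$$
By (4) and the participation rule, $\rho_c+kz_i\le5\min\{\rho_i,\rho_{\rm solo}\}$. Summing over trees and nonparticipants proves the regret bound. Each forest edge serves at most $\Lambda$ teams, which proves the communication bound. ∎

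## E Proof of Theorem 4

### E.1 The term $\sqrt{rsT}$

We use Theorem 5.1 of Auer et al. (2002). For $r\ge2$ arms and horizon $H$, it gives a distribution over loss sequences on which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{rH},H\}$ against the best arm.

Give each agent $s$ independent copies of this distribution on arms $1,\dots,r$, with $H=\lfloor T/s\rfloor\ge r$, independently across agents. Other arms have loss 1, and all losses in leftover rounds are zero. Playing the best arm of each copy is admissible.

For any one copy, the rest of the network and the other copies can be simulated with internal randomness. A pull outside $\{1,\dots,r\}$ can be replaced by a pull of arm 1 whose feedback is ignored. The cited bound thus applies to every copy, and
$$\mathbf R=\Omega(\sqrt{rsT}).\tag{5}$$
This argument holds for all $s\ge1$.

### E.2 The graph term

Let $\bar\rho_i=\min\{\rho_i,\rho_{\rm solo}\}$. Agents with $\bar\rho_i<4k$ contribute at most $4\sqrt{rsT}$ to $\Phi$. The others fall into $O(\log(2T))$ classes
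$$U=\{i:x\le\bar\rho_i<2x\},\qquad x\ge4k.$$
In view of (5), it suffices to prove $N\mathbf R\ge|U|x/272$ for every nonempty class. Such a class has $x\le T$ and $x^2\le kKT$.

**Parameters.** Set
$$W=\Big\lfloor\frac x{2k}\Big\rfloor,\qquad k'=\min\Big\{\Big\lfloor\frac{s-1}2\Big\rfloor,r-1\Big\},\qquad r'=\Big\lfloor\frac{r-1}{k'}\Big\rfloor,\qquad P=\Big\lfloor\frac T{k'W}\Big\rfloor.$$
Then $W\ge x/(4k)$, $k/4\le k'\le k$, $r'\ge r/(4k)$ and $P\ge T/(2k'W)$. For $i\in U$, the inequality $x\le\rho_i\le x/2+\sqrt{rKT/V_i(W)}$ gives $V_i(W)\le4rKT/x^2$.

Color $U$ with $r'$ colors so as to minimize the number of same-colored pairs within distance $W$. Let $\mathcal N_i$ be the set of agents of $i$'s color within distance $W$ of $i$, including $i$. Recoloring $i$ cannot reduce the number of pairs, so
$$|\mathcal N_i|\le1+V_i(W)/r'\le\Delta:=17kKT/x^2.$$

**Losses.** Divide the first $k'PW$ rounds into $k'$ periods, each made of $P$ windows of length $W$. By default, arm 1 has loss $1/2$ and all other arms have loss 1.

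For each period and color, independently draw a fair bit $\xi$, a uniform window $\omega$ of that period, and a uniform arm $\alpha\in\{2,\dots,K\}$. If $\xi=1$, arm $\alpha$ has loss 0 during $\omega$ for the agents of that color.

The comparator that always plays the best arm uses at most $1+k'r'\le r$ arms and at most $2k'+1\le s$ segments per agent. Let $\mathcal R\le N\mathbf R$ be the expected total regret against it. Let $X_{j,z}$ count the pulls with loss 1 by agent $j$ in period $z$. Regret is nonnegative in every round, so $\sum_{j,z}\mathbb EX_{j,z}\le2\mathcal R$.

**Finding the hidden arm.** Fix $i\in U$ and a period $z$, with the corresponding $\xi,\omega,\alpha$. Couple the runs with $\xi=0$ and $\xi=1$ by keeping all other randomness equal. Suppose that in the first run no agent of $\mathcal N_i$ pulls $\alpha$ during $\omega$.

At the start of the $v$-th round of $\omega$, all agents within distance $W-v+1$ of $i$ then have the same state in both runs. This is clear for $v=1$. If it holds for $v$, these agents pull the same arms, observe the same losses and send the same messages, which gives the claim for $v+1$. So $i$ does not pull $\alpha$ during $\omega$ in the second run either.

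Let $\theta_{i,z}$ be the probability, given $\xi=1$, that $i$ pulls $\alpha$ during $\omega$. The run with $\xi=0$ is independent of $(\omega,\alpha)$. Therefore
$$\theta_{i,z}\le\sum_{j\in\mathcal N_i}\frac{\mathbb E[X_{j,z}\mid\xi=0]}{P(K-1)}\le\sum_{j\in\mathcal N_i}\frac{2\,\mathbb EX_{j,z}}{P(K-1)}.$$
The relation $j\in\mathcal N_i$ is symmetric, so $\sum_{i,z}\theta_{i,z}\le4\Delta\mathcal R/(P(K-1))$.

Missing $\alpha$ throughout an active window costs at least $W/2$, and $\Pr[\xi=1]=1/2$. Hence
$$\mathcal R\ge\frac W4\Big(k'|U|-\frac{4\Delta\mathcal R}{P(K-1)}\Big).$$
Considering whether the subtracted term exceeds $k'|U|/2$, we conclude that
$$\mathcal R\ge|U|\min\Big\{\frac{k'W}8,\ \frac{k'P(K-1)}{8\Delta}\Big\}\ge|U|\min\Big\{\frac x{128},\frac x{272}\Big\}.\qquad∎$$

## F Proof of Theorem 5

At least half of the agents have incident budgets that total at most $B=r/(4\log_2(2NT+1))$. Each received bit has a value, a sender and a time. The incoming transcript of such an agent therefore lies in a fixed set of size at most $(2NT+1)^B=2^{r/4}$. Call these agents *restricted*.

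**Losses.** Let $k'=\lceil k/2\rceil$, $H=\lfloor T/k'\rfloor$ and $\gamma=\frac1{100}\min\{1,\sqrt{K/H}\}$. Draw $\alpha_1,\dots,\alpha_r$ independently and uniformly from the arms.

Each agent has $k'$ segments of length $H$, and leftover rounds have zero losses. For each agent and segment, draw an independent uniform index $J\in\{1,\dots,r\}$. In that segment the losses are independent Bernoulli variables, with mean $1/2-\gamma$ for $\alpha_J$ and mean $1/2$ for the other arms.

The comparator that plays $\alpha_J$ in each segment is admissible. Each agent's expected regret against it is $\gamma$ times its expected number of other pulls within the segments, and so is nonnegative.

**A null experiment.** Fix a restricted agent and one of its segments. Let $\Pr_0$ be the law obtained by giving all arms mean $1/2$ in that segment of that agent.

Under $\Pr_0$, condition on the protocol's random bits, the agent's earlier indices, the arms $\alpha_j$ at those indices, and the agent's losses through this segment. The remaining $r_0\ge r/2$ arms $\alpha_j$ are still independent and uniform.

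Each possible incoming transcript now determines the agent's pulls in the segment. Call an arm *heavy* for a transcript if it is pulled more than $q=16H/K$ times. At most $K/16$ arms are heavy. For a fixed transcript, the probability that at least half of the $r_0$ remaining arms are heavy is at most
$$2^{r_0}16^{-r_0/2}\le2^{-r/2}.$$
Take a union bound over transcripts. With probability at least $1-2^{-r/4}\ge1/2$, at least $r/4$ indices $j$ have $\alpha_j$ not heavy for the actual transcript.

Under $\Pr_0$, the segment's index $J$ is independent of the run and of $\alpha_1,\dots,\alpha_r$. Let $\mathcal A$ be the event that the agent pulls $\alpha_J$ at most $q$ times in the segment. Then $\Pr_0[\mathcal A]\ge1/8$.

**Change of measure.** Generate the agent's observations of $\alpha_J$ in this segment in the order in which they are requested. The event $\mathcal A$ depends only on the first $\lfloor q\rfloor$ of them and on randomness whose law is the same in both experiments.

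We have $\mathrm{KL}(\mathrm{Ber}(\frac12-\gamma)\,\|\,\mathrm{Ber}(\frac12))\le4\gamma^2$. Pinsker's inequality gives
$$|\Pr[\mathcal A]-\Pr\nolimits_0[\mathcal A]|\le\gamma\sqrt{2q}\le\frac{\sqrt{32}}{100}<\frac1{16}.$$
Thus $\Pr[\mathcal A]\ge1/16$. Since $K\ge32$, we have $q\le H/2$, and the expected regret in the segment is at least $\gamma H/32$.

Summing over segments and restricted agents gives
$$\mathbf R\ge\frac{k'\gamma H}{64}=\Omega\big(\min\{T,\sqrt{kKT}\}\big).$$
Together with (5), this proves the theorem. ∎
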